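# How many free radical EPR spectra can be told apart? The size of a universal library and the noise limit of species-free analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed EPR spectra are decomposed either by matching them to a library of known radicals or by species-free methods, which are sensitive to noise. We determine how large a library must be to contain every possible radical. We consider first-order isotropic absorption spectra with a fixed line shape, any number of nuclei of spin at most 9/2, arbitrary real couplings, and total width at most $W$. Put $L=\ln W$. At a small fixed relative $L_2$ error, the smallest such library has $\exp(L^{7/3+o(1)})$ entries as $W\to\infty$. At relative error $L^{-\alpha}$, for any fixed $\alpha>0$, the exponent $7/3$ is replaced by an explicit staircase function of $\alpha$. The upper and lower bounds on the logarithm of the library size agree up to powers of $\ln L$. For a fixed number of species and mixtures in white noise, we deduce the minimax error of reconstructing the noise-free mixtures. Its threshold lies at a total signal-to-noise energy ratio of $L^{7/3+o(1)}$. The results are asymptotic and concern information, not running time.

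*Keywords:* Free radical; EPR spectroscopy; Blind source separation; Metric entropy; Weighted Bernoulli sums; Reverse Minkowski theorem

## 1. Introduction

A spin trap usually captures several kinds of radical, so a measured EPR spectrum is a superposition of pure spectra. The classical analysis compares it with a library of candidates [1]. Since the right candidates may be missing, species-free methods have been developed. They include self-modeling [2], independent component analysis [3], and the sparse component analysis of Chang et al. [4]. The last separates correlated spectra accurately in clean data, but its authors report that it fails when the noise or the overlap is large.

Two basic questions are left open. How much information is needed to specify a radical spectrum when nothing is known about the species? How much noise can any species-free method tolerate? One might expect discouraging answers. Spin-1/2 nuclei with integer couplings already give $\exp(c\sqrt W)$ distinct spectra of width $W$, and these spectra need not be sparse.

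Mathematically, a hyperfine pattern is the distribution of a weighted sum of independent uniform variables. Such sums have been studied in learning theory, in total variation distance and for more general summands [5–7]. Those bounds grow at least linearly with the number of distinct weights or with the largest weight. The inverse Littlewood–Offord theorems of [8,9] describe the weights when the largest point probability is polynomial in the number of summands. Cayley graph sparsification [10] approximates a related Fourier exponent within a constant factor. None of these results determines the number of distinguishable patterns.

In this study we determine that number, with matching exponents at every accuracy that is polynomial in $1/\ln W$. The upper bound combines the reverse Minkowski theorem of Regev and Stephens-Davidowitz [11] with a form of Gaussian domination [12,13]. Together they show that almost all nuclei act through a linear space of dimension about $\ln W$. These nuclei are then compressed by Maurey's sampling method [14], using leverage weights as in [15]. Section 2 states the theorems, Section 3 describes the regimes, and Section 4 discusses their scope. The proofs are in Appendix A.

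## 2. Theory

### 2.1. Pure spectra and their mixtures

Fix a nonzero line shape $h\ge0$ with $h,h'\in L_2(\mathbb R)$. Assume that its autocorrelation $q(u)=\int h(v)h(v+u)\,dv$ is $O(u^{-2})$. Gaussian, Lorentzian, Voigt and pseudo-Voigt lines all qualify.

A radical has finitely many nuclei, with spins $I_j\in\{\frac12,1,\dots,\frac92\}$ and couplings $a_j>0$. Its first-order absorption spectrum is

$$x(u)=E\,h(u-X),\qquad X=b+\sum_j a_jm_j, \tag{1}$$

where $b$ is real and the $m_j$ are independent and uniform on $\{0,1,\dots,2I_j\}$. Let $\mathcal X_W$ be the set of all spectra (1) whose lines lie in $[0,W]$. There is no restriction on the number of nuclei, on coincidences among the couplings, or on overlap between lines.

A set of $M$ mixtures of $K$ radicals is

$$\mathbf y=(y_1,\dots,y_M),\qquad y_m=\sum_{k=1}^K A_{mk}x_k,\qquad A_{mk}\ge0,\quad x_k\in\mathcal X_W. \tag{2}$$

Each $y_m$ is observed in independent Gaussian white noise of intensity $\sigma^2$. Norms of spectra are $L_2$ norms, and $L=\ln W$.

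### 2.2. The size of a universal library

A subset of $\mathcal X_W$ is an *$\varepsilon$-library* if, for each $x\in\mathcal X_W$, it contains an $\tilde x$ with $\|x-\tilde x\|\le\varepsilon\|x\|$. Let $H(W,\varepsilon)$ be the logarithm of the smallest size of an $\varepsilon$-library. Define

$$H_d=L^2\Big(\frac L{\varepsilon^2}\Big)^{1/(d-1)},\qquad H_*(L,\varepsilon)=\max_{d=4,6,8,\dots}\min\{L^d,H_d\}. \tag{3}$$

**Theorem 1.** *Fix $h$ and $\alpha_0>0$. There are $C,\varepsilon_0>0$ such that, for all large $W$ and all $L^{-\alpha_0}\le\varepsilon\le\varepsilon_0$,*

$$(\ln L)^{-C}H_*(L,\varepsilon)\le H(W,\varepsilon)\le(\ln L)^{C}H_*(L,\varepsilon).$$

*The lower bound already holds for radicals having only spin-1/2 nuclei.*

The proof occupies Appendices A.1–A.6. For fixed small $\varepsilon$ the theorem gives $H=L^{7/3+o(1)}$. For $\varepsilon=L^{-\alpha}$ it gives $H=L^{\beta(\alpha)+o(1)}$, where

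$$\beta(\alpha)=\max_{d=4,6,8,\dots}\min\Big\{d,\ 2+\frac{1+2\alpha}{d-1}\Big\}. \tag{4}$$

### 2.3. Species-free analysis of noisy mixtures

A universal library turns library matching into a species-free procedure:

1. Choose $\varepsilon$ and a smallest $\varepsilon$-library.
2. For each choice of $K$ entries, fit nonnegative concentrations by least squares.
3. Return the best fit $\hat{\mathbf y}$.

To compare this with other methods, define the minimax relative error

$$\mathcal R(\mathcal S)=\inf_{\hat{\mathbf y}}\ \sup_{\mathbf y}\ \frac{E\|\hat{\mathbf y}-\mathbf y\|^2}{\|\mathbf y\|^2}.$$

The infimum is over all estimators. The supremum is over all mixtures (2) with $\|\mathbf y\|^2/\sigma^2\ge\mathcal S$.

**Theorem 2.** *For every mixture (2), the procedure above satisfies*

$$E\|\hat{\mathbf y}-\mathbf y\|^2\le CK\big[\varepsilon^2\|\mathbf y\|^2+\sigma^2(H(W,\varepsilon)+M)\big] \tag{5}$$

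*with an absolute constant $C$. For fixed $h,K,M$ and $s$, as $W\to\infty$:*

1. *If $s<7/3$, then $\mathcal R(L^s)$ is bounded away from zero.*
2. *If $s>7/3$, then $\mathcal R(L^s)=L^{-2\alpha}$ up to powers of $\ln L$, where $\alpha$ solves $\beta(\alpha)+2\alpha=s$. The procedure attains this rate with $\varepsilon=L^{-\alpha}$.*

Appendix A.7 contains the proof.

## 3. Results in particular regimes

Table 1 lists the first four regimes. Rising parts and plateaus alternate indefinitely.

**Table 1.** Library exponent and minimax error, up to powers of $\ln L$.

| Accuracy exponent $\alpha$ | $\beta(\alpha)$ | Range of $\mathcal S$ | $\mathcal R(\mathcal S)$ |
|---|---|---|---|
| $0$ to $5/2$ | $(7+2\alpha)/3$ | $L^{7/3}$ to $L^9$ | $(L^{7/3}/\mathcal S)^{3/4}$ |
| $5/2$ to $9/2$ | $4$ | $L^9$ to $L^{13}$ | $L^4/\mathcal S$ |
| $9/2$ to $19/2$ | $(11+2\alpha)/5$ | $L^{13}$ to $L^{25}$ | $(L^{11/5}/\mathcal S)^{5/6}$ |
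| $19/2$ to $27/2$ | $6$ | $L^{25}$ to $L^{33}$ | $L^6/\mathcal S$ |

The following heuristic explains the exponents. A coupling has about $L$ digits, so it can be regarded as a vector in dimension $L$. For $n$ generic vectors, the normalized cumulant tensor of order $d$ fluctuates by $\sqrt n\,(L/n)^{d/2}$. This exceeds $\varepsilon$ as long as $nL\le H_d$. The vectors carry $nL$ digits, but the tensor can hold only about $L^d$, which produces the plateaus. Odd cumulants vanish, so the first case is $d=4$. At constant accuracy it gives $n=L^{4/3}$ and $nL=L^{7/3}$. The main work is to prove that no arithmetic arrangement of the couplings carries more information.

## 4. Discussion and conclusions

The hyperfine law alone is strong prior information. An unknown radical costs about $(\ln W)^{7/3}$ bits, however many nuclei it has, although its spectrum may have of order $W$ resolved lines. The same quantity sets the signal energy at which species-free reconstruction becomes possible. No sparsity, independence or absence of overlap is required.

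The theorems have three limitations. First, the powers of $\ln L$ are not optimized and the fit is an exhaustive search, so we make no practical claim at laboratory values of $W$. Second, Theorem 2 returns a $K$-radical model that reproduces the noise-free mixtures. Whether those mixtures determine their individual components is a separate question. Third, errors are measured relative to the absorption spectrum. We do not treat errors relative to its derivative, anisotropy, or second-order shifts.

## Appendix A

Throughout, $W$ is large. The letters $c,C$ denote positive constants depending only on $h$, $\alpha_0$ and a fixed even integer $d\ge4$. We write $f\lessapprox g$ for $f\le(\ln L)^Cg$. Vector and tensor norms are Euclidean unless marked. The sign $\equiv$ means coordinatewise congruence modulo 1. A vector is *reduced* if its coordinates lie in $(-\frac12,\frac12]$.

We use the following published results.

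**(RM)** [11] If every sublattice of a rank-$r$ lattice $\Lambda$ has determinant at least 1, then $\sum_{z\in\Lambda\setminus0}\exp(-\pi T^2\|z\|^2)\le\frac12$ for $T\ge10(\log r+2)$.

**(Tr)** [13] The covering radius of a rank-$r$ lattice, times the length of a shortest nonzero dual vector, is at most $r$.

**(MC)** [16, Theorem 5.1.1] Independent $r\times r$ matrices $0\preceq X_j\preceq RI$ satisfy $E\|\sum X_j\|_{\rm op}\le2\|\sum EX_j\|_{\rm op}+R\ln r$.

**(BG)** For standard Gaussian $\xi$ and smooth $\phi$ with $\|\nabla^2\phi\|_{\rm op}\le\frac12$, we have $\ln Ee^{\phi}\le E\phi+E\|\nabla\phi\|^2$. This follows by Taylor's formula from the inequality $\ln Ee^\phi\le E\sup_\eta[\phi(\eta)-\|\eta-\xi\|^2/2]$ of [17].

Let $d_*$ be the least even $d\ge4$ with $H_d\le L^d$. It is bounded in terms of $\alpha_0$. Since $H_d$ decreases with $d$,

$$H_*=\max\{H_{d_*},L^{d_*-2}\}\ge L^{7/3}. \tag{A.1}$$

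### A.1. Reduction to a finite Fourier transform

Let $X'$ be an independent copy of $X$. Since $q\ge0$ and $q\ge q(0)/2$ near zero, $\|x\|^2=Eq(X-X')\ge c/W$. Replacing $X$ by $\tilde X$ changes $x$ by at most $\|h'\|E|X-\tilde X|$.

The terms with $a_j<W^{-3}$ have total variance $O(W^{-2})$. Replace them by their means. At most $W^4$ nuclei remain. Round their couplings, and $b$, down to multiples of $W^{-5}$. These steps change $x$ by $O(1/W)=o(\varepsilon\|x\|)$. In units of $W^{-5}$, the numbers $a_j$ and $b$ are now integers, and $0\le X\le W^6$.

Put $N=\lceil W^9\rceil$. Periodize $u\mapsto q(W^{-5}u)(1-2|u|/N)_+$ on $\mathbb Z_N$, and write the result as $\sum_tw(t)e^{2\pi iut/N}$. This function is nonnegative and positive definite, so $w$ has both properties too. Set $\|F\|_w^2=\sum_tw(t)|F(t)|^2$. For characteristic functions of line positions, and for their differences, this equals the corresponding squared spectral norm up to $O(W^{-3})$.

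It therefore suffices to approximate, in the norm $\|\cdot\|_w$, the functions

$$F(t)=e^{2\pi ibt/N}\prod_j\varphi_j(\theta_j(t)),\qquad\varphi_j(\theta)=Ee^{2\pi im_j\theta},$$

where $\theta_j(t)$ is the reduced value of $a_jt/N$.

The function $\psi_j=|\varphi_j|^2$ has nonnegative Fourier coefficients and constant coefficient at least $1/10$. It satisfies $\psi_j(\theta)\le e^{-c\theta^2}$ for $|\theta|\le\frac12$. Near zero,

$$\ln\varphi_j(\theta)=2\pi iI_j\theta-\sum_{k=2,4,\dots}c_{jk}\theta^k,\qquad c\le c_{j2}\le C. \tag{A.2}$$

Put $Z=\|F\|_w^2\ge w(0)$, and define the probability measure $\mu(t)=w(t)|F(t)|^2/Z$. Since $w\le w(0)$,

$$E_\mu e^{c\|\theta\|^2}\le N. \tag{A.3}$$

### A.2. Two test inequalities

Call $R\ge0$ a *test* if $E_\mu R\le1$.

**Lemma 1.** *For any set $J$ of nuclei and any $s\in\mathbb R^J$, the following are tests:*

$$R_s=\prod_{j\in J}\frac{\psi_j(\theta_j-s_j)}{\psi_j(\theta_j)},\qquad R'_s=\exp\sum_{j\in J}\big(s_j\theta_j-Cs_j^2-C\theta_j^6\big).$$

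*Proof.* Suppose the Fourier coefficients of $f_j\ge0$ are bounded in modulus by those of $\psi_j$. Expanding the product and using positive definiteness of $w$ gives $\sum_tw\prod_jf_j(\theta_j)\le Z$. This proves the claim for $R_s$.

It also applies to
$$f_j(\theta)=\frac{\psi_j(\theta-s_j/(4c_{j2}))+s_j^2}{1+10s_j^2}.$$
So it remains to check that $f_j(\theta)\ge\psi_j(\theta)\exp(s_j\theta-Cs_j^2-C\theta^6)$ for $|\theta|\le\frac12$ and large $C$.

- If $|s_j|,|\theta|\le c$, then (A.2) gives $\ln(f_j/\psi_j)\ge s_j\theta-O(s_j^2+|s_j||\theta|^3)$.
- If $|s_j|\ge c$, then $f_j$ is bounded below.
- If $|s_j|\le c\le|\theta|$, then $\psi_j=O(f_j)$, because $|\varphi_j|$ is Lipschitz.

Each case gives the inequality. ∎

We use tests as follows. Let countably many tests $R_\omega$ have *lengths* $|\omega|$ with $\sum_\omega e^{-|\omega|}\le C$. Let $\nu\le\varepsilon^{-2}\mu$ be a probability measure. For any choice of label $\omega(t)$, Jensen's inequality gives

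$$E_\nu\big[\ln R_{\omega(t)}(t)-|\omega(t)|\big]\le\ln(C/\varepsilon^2)\lessapprox1. \tag{A.4}$$

### A.3. Linear coordinates on a group

A closed subgroup $\mathbb T\subset(\mathbb R/\mathbb Z)^J$ has *size $D$*, where $D\ge3$, if for each $\delta\le\frac14$ it is covered by at most $\delta^{-D}$ sets of diameter at most $\delta$ in the maximum norm. The group $\{\theta_J(t)\}$ has size $\ln N$. Deleting coordinates preserves size.

**Lemma 2.** *Let $\mathbb T$ have size $D$. There are a set $S\subset J$ with $|S|\le CD\ln D$, a subspace $V\subset\mathbb R^S$, a lattice $Y\subset V^\perp$, a linear map $B:V\to\mathbb R^J$ whose rows $B_j\in V$ have norm at most 5, and a map $g:Y\to\mathbb R^J$ with $g(0)=0$, such that:*

1. *If $\zeta\in\mathbb R^J$ represents an element of $\mathbb T$, then $\zeta_S=v+y$ with $v\in V$ and $y\in Y$, and $\zeta\equiv Bv+g(y)$.*
2. *$\sum_{y\in Y\setminus0}\exp(-C\|y\|^2\ln^4D)\le\frac12$.*
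3. *The space $U=BV$ contains every subspace of $\mathbb R^J$ that maps into $\mathbb T$. The group $\mathbb T+U$ is closed and has size $CD\ln^2D$.*

*Proof.* Let $\vartheta(u)=\sum_{k\in\mathbb Z}e^{-100\pi(u+k)^2}$, so that $\vartheta(u)\le\cos^2\pi u+0.01$. Weight Haar probability measure on $\mathbb T$ by $\prod_{j\in S}\vartheta(\zeta_j)$. Start with $S$ empty. Add $j\notin S$ whenever the normalized weighted mean of $\cos2\pi\zeta_j$ is below $\frac12$.

Each addition multiplies the total mass by at most $0.76$. The ball of radius $(|S|+16)^{-1/2}$ about zero contributes at least $c(|S|+16)^{-D/2}$. Hence the process stops with $|S|\le CD\ln D$.

The weighted measure is invariant under the kernel of the restriction of $\mathbb T$ to $S$. Every other coordinate character has nonzero mean, so this kernel is trivial. Let $\Gamma\subset\mathbb R^S$ be the preimage of the restricted group, and let $\iota:\Gamma\to\mathbb T$ be the resulting homomorphism. The weighted measure is the image of the Gaussian weight $e^{-100\pi\|\gamma\|^2}$ on $\Gamma$.

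Write $\Gamma=V_0\oplus\Lambda_0$, with $V_0$ a subspace and $\Lambda_0\subset V_0^\perp$ a lattice. Let $T=O(\ln D)$ be admissible in (RM) for all ranks up to $|S|$, and put $\rho=1/(100T)$. Choose a sublattice $\Lambda\subset\Lambda_0$ minimizing $\det\Lambda/\rho^{\operatorname{rank}\Lambda}$, with $\det\{0\}=1$. It is primitive. Put $V=V_0+\operatorname{span}\Lambda$, and let $Y$ be the projection of $\Lambda_0$ onto $V^\perp$.

By minimality, rank-$k$ sublattices of $Y$ have determinant at least $\rho^k$, and those of $\Lambda^*$ have determinant at least $\rho^{-k}$. Thus (RM) gives assertion 2. Applied to $\rho\Lambda^*$, it also gives

$$\sum_{z\in\Lambda^*\setminus0}e^{-\pi\|z\|^2/200}\le2^{-50}.$$

For $j\in S$ put $(Bv)_j=v_j$. For $j\notin S$, write $\iota(\gamma)_j\equiv\langle a,\gamma\rangle$ on $\Gamma\cap V$, where $a\in V$ is determined modulo $\Lambda^*$. On some coset of $\Gamma\cap V$, this character has Gaussian mean of modulus at least $\frac12$. Poisson summation on that coset gives

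$$f:=\sum_{z\in\Lambda^*}e^{-\pi\|a-z\|^2/100}\ge0.49.$$

As in [18], square and apply the parallelogram identity:

$$f^2=\sum_{z,z'}e^{-\pi\|z-z'\|^2/200}\,e^{-\pi\|a-(z+z')/2\|^2/50}.$$

A shifted Gaussian lattice sum is at most the unshifted one. So the terms with $z\ne z'$ total at most $2^{-49}$. The diagonal is at most $f$ times the largest term of $f$, which is therefore at least $0.48$. For the corresponding $z$ we have $\|a-z\|\le5$. Take $B_j=a-z$.

Now $\iota(v+y)-Bv$ is a homomorphism on $\Gamma$ that vanishes on $\Gamma\cap V$. It depends only on $y$, which proves assertion 1.

If a line $\mathbb Ru$ maps into $\mathbb T$, then $u_S\in V_0$ and $su\equiv sBu_S$ for all real $s$. Hence $u=Bu_S$. Finally, (Tr) shows that $\Lambda$ has covering radius at most $|S|$. Therefore $\mathbb T+U=\mathbb T+B\{v:\|v\|\le|S|\}$. This set is compact and is covered by $(2/\delta)^D(C|S|/\delta)^{|S|}$ sets of diameter $\delta$. ∎

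### A.4. Almost all nuclei act linearly

Set

$$\ell=(\ln L)^{-C_1}\min\{L^{-1/3},(\varepsilon^2/L)^{1/(d-1)}\}. \tag{A.5}$$

The constant $C_1$ is chosen last. The exponents hidden in $\lessapprox$ in the estimates involving $\ell$ do not depend on it. Thus any quantity $\lessapprox L\ell^3+\ell$ can be made smaller than any required power of $1/\ln L$.

**Lemma 3.** *There are a set $J$ omitting $\lessapprox L/\ell$ nuclei, numbers $0\le\ell_j\lessapprox\ell$ with $\sum_{j\in J}\ell_j\lessapprox L$, and a set $\mathcal G\subset\mathbb Z_N$ with $\mu(\mathcal G)\ge1-2\varepsilon^2$, with the following properties. The vectors $\theta_J(t)$, $t\in\mathcal G$, span a space of dimension $\lessapprox L$, and they satisfy*

$$\|\theta_J\|^2\le CL,\qquad\sum_{j\in J}\big(|\theta_j|-\sqrt{\ell_j}\big)_+^4\le1. \tag{A.6}$$

*Proof.* By (A.3), the first inequality fails with probability at most $\varepsilon^2$. It suffices to obtain the other properties on a set of $\nu$-probability at least $\frac12$, for any probability measure $\nu\le\varepsilon^{-2}\mu$. Indeed, apply this repeatedly to $\mu$ conditioned on the set not yet covered. After $O(\ln L)$ repetitions that set has mass at most $\varepsilon^2$. Then intersect the sets $J$, add the restricted subspaces, and take the largest of the values of each $\ell_j$.

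Fix $\nu$, and let $E$ denote its expectation. By (A.3), $E\|\theta\|^2\le CL$.

*Weak nuclei.* First consider the nuclei with $E\theta_j^2\le L^{-3}$, and apply Lemma 2 to their group. With probability at least $0.9$, we have $\|\theta_S\|^2\lessapprox L^{-2}$ and $\|\theta\|^2\le CL$. Assertion 2 then forces $y=0$. Since $\|Bv\|_\infty\le5\|v\|<\frac12$, the weak coordinates of $\theta$ equal $Bv$. Their fourth powers sum to $\lessapprox1/L$. Give these nuclei $\ell_j=0$.

At most $CL^4$ nuclei remain. We treat them separately and take the direct sum of the two subspaces at the end.

*The iteration.* Maintain the following data:

- a set $J$ of these nuclei, and numbers $\ell_j$ with the bounds in the lemma;
- a group $\mathbb T$ of size $\lessapprox L$ containing all $\theta_J(t)$;
- vectors $\lambda(t)$ in a fixed subspace that maps into $\mathbb T$, with $|\lambda_j|\le\sqrt{\ell_j}$;
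- a bound $E\|\zeta\|^2\le\mathcal E$, where $\zeta$ is the reduced value of $\theta_J-\lambda$.

Initially $\lambda=0$, $\ell_j=0$ and $\mathcal E=CL$. We omit the subscript $J$ from $\theta$.

*Step 1: short labels.* Discard the $\lceil L/\ell\rceil$ coordinates with largest $E\zeta_j^2$. If none remain, we are done. Otherwise apply Lemma 2, and write $\zeta_S=v+y$. Every remaining coordinate has $E\zeta_j^2\le\ell\mathcal E/L$, so

$$E(\|v\|^2+\|y\|^2)\lessapprox\ell\mathcal E. \tag{A.7}$$

Given $\delta\le1$, approximate $v$ by the perceptron iteration. Start with $v'=0$. While some $|\langle B_j,v-v'\rangle|>\delta$, add $\pm\delta B_j/25$ to $v'$, with the sign of that inner product. Each move reduces $\|v-v'\|^2$ by at least $\delta^2/25$.

The label $\omega$ consists of $y$ and the list of moves. Give it length $C\|y\|^2\ln^4D$, plus $\ln(4|J|)$ per move. Then $\sum e^{-|\omega|}\le3$ and $E|\omega|\lessapprox\ell\mathcal E/\delta^2$. The label determines the reduced value $\hat\zeta$ of $Bv'+g(y)$, and

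$$\theta\equiv\hat\zeta+B(v-v')+\lambda,\qquad\|B(v-v')\|_\infty\le\delta. \tag{A.8}$$

*Step 2: large coordinates.* Put $\delta_0=\sqrt\ell+\max_j\sqrt{\ell_j}$. Let $C_2$ be a large constant, and let $\delta_0\le\delta\le1/(2C_2)$. Set $s_j=\hat\zeta_j$ if $|\hat\zeta_j|\ge C_2\delta$, and $s_j=0$ otherwise.

By (A.8), $\theta_j$ is within $2\delta$ of $\hat\zeta_j$ modulo 1. Each nontrivial factor of $R_s$ is therefore at least $e^{\delta^2}$. By (A.4),

$$\delta^2E\,\#\{j:|\zeta_j|\ge(C_2+1)\delta\}\lessapprox\ell\mathcal E/\delta^2+1.$$

Multiply by $\delta^2$ and sum over dyadic $\delta$. Coordinates below $C\delta_0$ have expected fourth powers totaling at most $C\delta_0^2\mathcal E$. We obtain, for $0<\tau\le1$,

$$E\sum_j\zeta_j^4\,\mathbf 1\{\zeta_j^2\le\tau\}\lessapprox\ell\mathcal E+\tau. \tag{A.9}$$

If $|\theta_j|\ge2\delta_0$, then $|\theta_j|\le2|\zeta_j|$. Hence

$$E\sum_j\theta_j^6\lessapprox L\ell^2+\ell\mathcal E+1. \tag{A.10}$$

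*Step 3: a better linear part.* Take $\delta=1/8$, and let $\tilde\theta$ be the right side of the congruence in (A.8). Since $\|\tilde\theta\|_\infty\le\frac34$, it differs from $\theta$ only where $|\theta_j|\ge\frac14$. Thus $\|\tilde\theta-\theta\|^2\le C\sum\theta_j^6$.

Let $P$ be the orthogonal projection onto $U=BV$. Assertion 3 gives $\lambda\in U$, so $(I-P)\tilde\theta=(I-P)\hat\zeta$. Put $\kappa_j=P_{jj}$, and $f_j=Pe_j/\sqrt{\kappa_j}$ when $\kappa_j>0$. Let $\lambda'$ be the point nearest to $\tilde\theta$ in

$$\{u\in U:|\langle u,f_j\rangle|\le b_0\text{ for all }j\},\qquad b_0=C\ln L.$$

For $z=\tilde\theta-\lambda'$, the optimality conditions give multipliers $\gamma_j$ with

$$z=(I-P)\hat\zeta+\sum\gamma_jf_j,\qquad\langle z,\tilde\theta\rangle=\|z\|^2+b_0\|\gamma\|_1.$$

Round the $\gamma_j$ independently and without bias to neighboring integers $k_j$. The mean of $|k_j|$ is $|\gamma_j|$, and the variance of $k_j$ is at most $|\gamma_j|$. Append $k$ to the label, at extra length $\|k\|_1\ln(4|J|)$. This multiplies $\sum e^{-|\omega|}$ by at most 3.

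The enlarged label determines $s=c\,[(I-P)\hat\zeta+\sum k_jf_j]$. We have $\ln R'_s\ge\langle s,\tilde\theta\rangle-C\|s\|^2-C\sum\theta_j^6$. Averaged over the rounding, $\ln R'_s$ minus the extra length is therefore at least

$$(c-Cc^2)\|z\|^2+\big(cb_0-Cc^2-\ln(4|J|)\big)\|\gamma\|_1-C\sum\theta_j^6.$$

Choose $c$ small, and then the constant in $b_0$ large. For each $t$, choose a rounding that attains at least this average. Now (A.4) and (A.10) give

$$E\|z\|^2\lessapprox\ell\mathcal E+L\ell^2+1.$$

Discard the coordinates with $\kappa_j>\ell$; there are at most $\dim U/\ell$ of them. Continue with $\mathbb T+U$, with $\lambda'$, and with $\ell_j=b_0^2\kappa_j$.

*Conclusion.* After two rounds, $\mathcal E\lessapprox L\ell^2+1$. Perform Steps 1 and 2 once more. By (A.7), with probability at least $0.9$ we have $\|\zeta_S\|^2\le\tau/25$, for some $\tau\lessapprox L\ell^3+\ell$. On this event $y=0$, $\zeta=Bv$ and $\zeta_j^2\le\tau$ for all $j$. Consequently $\theta=\lambda+\zeta\in U$.

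By (A.9), outside a further event of probability $0.1$ we have $\sum\zeta_j^4\le\frac12$. Together with the weak nuclei, this gives the required properties with probability at least $0.7$. ∎

### A.5. Proof of the upper bound in Theorem 1

*Coordinates.* Take $J$ and $\mathcal G$ from Lemma 3. Let $U=\operatorname{span}\{\theta_J(t):t\in\mathcal G\}$, $r=\dim U$ and $\Delta=\det(U\cap\mathbb Z^J)\ge1$.

The vectors of $U$ congruent to some $\theta_J(t)$ form a lattice. By (A.6) and Hadamard's inequality, its determinant is at most $(CL)^{r/2}$. It contains $U\cap\mathbb Z^J$ with index at most $N$. Thus $\ln\Delta\lessapprox L$.

Let $\kappa_j$ now denote the diagonal entries of the projection onto this $U$. While some $\kappa_j>\ell$, delete $j$ and recompute. If $\kappa_j<1$, the deletion multiplies $\Delta$ by at most $\sqrt{1-\kappa_j}$. If $\kappa_j=1$, it lowers $r$ and preserves $\Delta$. So after $\lessapprox L/\ell$ deletions all $\kappa_j\le\ell$. Write $F=F_0F_J$, where $F_J=\prod_{j\in J}\varphi_j(\theta_j)$.

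Choose $t_1,\dots,t_r\in\mathcal G$ maximizing the volume spanned by the $\theta_J(t_k)$. Put $v_j=(\theta_j(t_k))_{k\le r}$. By Cramer's rule, each $t\in\mathcal G$ has $\theta_j(t)=\langle v_j,\xi\rangle$ for all $j\in J$, for some $\xi\in[-1,1]^r$. Define the discrete cocompact subgroup

$$\mathcal L=\{(t,\xi)\in\mathbb Z_N\times\mathbb R^r:\langle v_j,\xi\rangle\equiv\theta_j(t)\text{ for all }j\in J\}.$$

Any $r$ of these congruences with independent $v_j$ define a group containing $\mathcal L$ with index at most $N\Delta$. Each further congruence that is not already implied at least halves the index. Hence a set $S$ of $\lessapprox L$ indices defines $\mathcal L$.

Call $t$ *admissible* if the equations $\langle v_j,\xi\rangle=\theta_j(t)$, $j\in S$, have a solution $\xi(t)\in[-1,1]^r$. In that case $(t,\xi(t))\in\mathcal L$. Every $t\in\mathcal G$ is admissible. In functions of $\xi$, we write $\theta_j$ for $\langle v_j,\xi\rangle$.

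*Sampling.* For a small constant $p_0$, put

$$\sigma_j=\ell_j+\kappa_j,\qquad\bar\ell=\ell+\max_j\sigma_j,\qquad p_j=\frac{p_0\sigma_j}{\bar\ell},\qquad b_j^2=C\sigma_j\ln\frac{L^2}{\varepsilon^2\sigma_j}.$$

Indices with $\sigma_j=0$ have $v_j=0$ and are omitted from the sums below. Let $\mathcal K=\{\xi:|\theta_j|\le b_j\text{ for all }j\}$. For fixed even $k\ge4$,

$$\sum p_j\lessapprox L/\ell,\qquad b_j^k/p_j\lessapprox\ell^{k/2},\qquad\sum b_j^{2k}/p_j\lessapprox L\ell^{k-1}. \tag{A.11}$$

Since $b_j<\frac12$, each $t$ has at most one $\xi\in\mathcal K$ with $(t,\xi)\in\mathcal L$. For that $\xi$, the two meanings of $\theta_j$ agree. Form a random set $\Sigma$ by including each $j$ independently with probability $p_j$.

*An envelope.* Define

$$\Pi_j(u)=1-c_{j4}u^4-c_{j6}\sqrt{p_j}\,u^6+C_3u^8,\qquad Q(\xi)=\sum_{j\in J}c_{j2}\theta_j^2,$$

$$\Phi(\xi)=e^{-Q(\xi)}\prod_{j\in\Sigma}\Pi_j(p_j^{-1/4}\theta_j).$$

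Choose $C_3$ so that $\Pi_j(u)$ and $\Pi_j(iu)$ are at least $(1+u^8)/2$ for real $u$.

For a large constant $\gamma$, the function $e^{-\gamma u^2}\Pi_j(u)$ is positive definite. Indeed, its Fourier transform at angular frequency $2\gamma z$ is a positive multiple of $E\,\Pi_j(iz+\eta/\sqrt{2\gamma})$, with $\eta$ standard normal. This differs from $\Pi_j(iz)$ by $O((1+z^8)/\gamma)$.

Suppose $|\theta_j|\le b_j$ and $|s|\le2+\ln\varepsilon^{-2}$. Over the sampling, the $s$th power of the $j$th polynomial factor has mean

$$1+p_j(\Pi_j^s-1)=1-s(c_{j4}\theta_j^4+c_{j6}\theta_j^6)+O\big((1+s^2)\theta_j^8/p_j\big).$$

By (A.2), (A.5) and (A.11), it follows that

$$E_\Sigma(\Phi/|F_J|)^s\le2\qquad(\xi\in\mathcal K). \tag{A.12}$$

The same bound holds for any subproduct over indices with $|\theta_j|\le b_j$.

*The envelope is concentrated on $\mathcal K$.* Give $(t,\xi)\in\mathcal L$ the mass $w|F_0|^2\Phi^2$, and call this measure $Z^*$. Put $Q'=Q-\gamma\sum_{j\in\Sigma}p_j^{-1/2}\theta_j^2$.

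Apply (MC) in coordinates where $\sum v_jv_j^T=I$. The expected operator norm of $\sum_{j\in\Sigma}p_j^{-1/2}v_jv_j^T$ is at most $2\sqrt{p_0}+\bar\ell\,p_0^{-1/2}\ln r$. For small $p_0$, therefore, $Q'\ge Q/2$ with probability at least $0.9$.

On this event the mass has the form $f\,e^{-2Q'}$, where $f\ge0$ is positive definite on $\mathbb Z_N\times\mathbb R^r$. For every $s\in\mathbb R^r$,

$$\sum_{\mathcal L}f(t,\xi)e^{-2Q'(\xi-s)}\le\sum_{\mathcal L}f(t,\xi)e^{-2Q'(\xi)}.$$

To see this, write $f$ as a positive mixture of characters and apply Poisson summation. The shift only multiplies nonnegative terms by phases.

Expanding $Q'(\xi-s)$ shows that, under the normalized measure $Z^*$, we have $Ee^{u\theta_j}\le e^{C\kappa_ju^2}$ for all real $u$. By the choice of $b_j$, the set $\mathcal K^c$ carries at most the fraction $\varepsilon^2$ of the mass. Also $E_\Sigma Z^*(\mathcal K)\le2Z$ by (A.12). Hence there is an event $\mathcal A$, of probability at least $0.8$, on which

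$$Z^*(\mathcal K^c)\le C\varepsilon^2Z. \tag{A.13}$$

*The true spectrum is concentrated there too.* Fix $t\in\mathcal G$. We claim that $\Phi(\xi(t))\ge c|F_J(t)|$ with probability at least $0.9$.

For the indices with $|\theta_j|\le b_j$, use (A.12) with $s=-1$. The other indices have $\sum\theta_j^4\le16$, by (A.6) and $b_j\ge2\sqrt{\ell_j}$. For them, use

$$\ln\Pi_j(u)\ge-Cu^4,\qquad|\varphi_j(\theta)|\le e^{-c_{j2}\theta^2+C\theta^4}.$$

Their sampled sum $\sum\theta_j^4/p_j$ has mean at most 16, so Markov's inequality proves the claim.

Let $\mathcal G'$ be the set of admissible $t$ with $\xi(t)\in\mathcal K$. It does not depend on $\Sigma$. The claim gives $E_\Sigma[\mathbf 1_{\mathcal A}Z^*(\mathcal K^c)]\ge cZ\mu(\mathcal G\setminus\mathcal G')$. With (A.13), we obtain

$$\mu(\mathcal G')\ge1-C\varepsilon^2. \tag{A.14}$$

*The approximation.* Keep all terms of (A.2) of degree below $d$, and sample the next ones:

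$$\ln\Psi=\sum_{j\in J}\Big(2\pi iI_j\theta_j-\sum_{k<d}c_{jk}\theta_j^k\Big)-\sum_{j\in\Sigma}\frac1{p_j}\sum_{d\le k<2d}c_{jk}\theta_j^k.$$

On $\mathcal K$, the quantity $\ln(\Psi/F_J)$ is a sum of independent centered real variables bounded by 1, plus a deterministic remainder. By (A.11), both the total variance and the remainder are $\lessapprox L\ell^{d-1}$. By (A.5), $E_\Sigma|\Psi-F_J|^2\le C\varepsilon^2|F_J|^2$.

For admissible $t$, let $\tilde F(t)$ be $F_0(t)$ times the point nearest to $\Psi(\xi(t))$ in the complex disc of radius $3\Phi(\xi(t))$ about zero. For other $t$, let $\tilde F(t)=0$.

Let $t\in\mathcal G'$. By (A.12) with $s=-\ln\varepsilon^{-2}$, the disc contains $F_J(t)$ except with probability $2\varepsilon^2$. When it does, projection cannot increase the error. When it does not, $|\tilde F-F|\le2|F|$. Thus $E_\Sigma|\tilde F-F|^2\le C\varepsilon^2|F|^2$ on $\mathcal G'$.

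Off $\mathcal G'$, (A.14) bounds the squared norm of $F$ by $C\varepsilon^2Z$, and on $\mathcal A$ (A.13) does the same for $\tilde F$. Therefore some sample satisfies

$$\|\tilde F-F\|_w\le C\varepsilon\|F\|_w,\qquad|\Sigma|\lessapprox L/\ell.$$

*Counting.* The following data describe $\tilde F$.

- The offset $b$, and the spins and couplings outside $J$. They determine $F_0$ and take $\lessapprox L^2/\ell$ bits.
- The couplings in $S$ and the points $t_1,\dots,t_r$. They determine admissibility and $\xi(t)$ exactly, and take $\lessapprox L^2$ bits.
- The $r$ coefficients of the linear phase. Each has size $O(W^4)$.
- The $O(r^{d-2})$ coefficients of the unsampled terms of degrees $2,\dots,d-2$.
- For each $j\in\Sigma$, the vectors $p_j^{-1/4}v_j$ and $p_j^{-1/d}v_j$, and $O(1)$ bounded scalars.

The numbers in the last two items are at most $L^C$, because $\sum\|v_j\|^2\le CLr$ and $\|v_j\|^2\le CLr\kappa_j\le CLrp_j$. Rounding the last three items to precision $L^{-C}$ changes $\ln\Phi$ and $\ln\Psi$ by at most $\varepsilon$ on $[-1,1]^r$. This changes $\tilde F$ by a relative amount $O(\varepsilon)$.

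The total number of bits is

$$\lessapprox L^2/\ell+L^{d-2}\lessapprox L^{7/3}+H_d+L^{d-2}.$$

For each description that occurs, choose one spectrum that has it. These spectra form a $C\varepsilon$-library. Take $d=d_*$, replace $\varepsilon$ by $\varepsilon/C$, and use (A.1). ∎

### A.6. Proof of the lower bound in Theorem 1

We prove a local statement, which also serves for Theorem 2.

**Lemma 4.** *For $L^{-\alpha_0}\le\varepsilon\le c$, there is a family in $\mathcal X_W$, using only spin-1/2 nuclei, whose log-cardinality is $\gtrapprox H_*(L,\varepsilon)$. For some $\rho>0$, its norms lie in $[c\rho,C\rho]$ and its pairwise distances lie in $[c\varepsilon\rho,C\varepsilon\rho]$.*

A $c\varepsilon$-library needs a different entry for each member. Multiplying $\varepsilon$ by a constant changes $H_*$ by at most a constant factor. So the lemma gives the lower bound.

*Proof. Parameters.* Put

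$$r=\lfloor cL/\ln L\rfloor,\qquad n=\big\lfloor\min\{r^{d-1},\,c\,r(r/\varepsilon^2)^{1/(d-1)}\}\big\rfloor,\qquad\ell=(\varepsilon^2/n)^{1/d}.$$

We require $n\ge r^{d-3}\ln^2r$, which holds for $d=4$. Take $d=d_*$ if the requirement holds there. Otherwise $H_{d_*}\lessapprox L^{d_*-2}$, and we take $d=d_*-2$. For that value $H_d>L^d$, so the requirement holds.

In both cases $nr\gtrapprox H_*$, by (A.1). The numbers $n\ell/r$ and $n\ell^4$ are as small as we wish, and $r^{-C}\le\ell\le r^{-1/4}$.

Choose a smooth, even, compactly supported $g$ with $0\le g\le-\ln|\cos|$ and $g=-\ln\cos$ on $[-1,1]$. For standard normal $\eta$, expand in monic Hermite polynomials:

$$g(\sqrt\ell\,\eta)=\sum_kg_k\mathrm{He}_k(\eta),\qquad g_k=\frac{\ell^{k/2}}{k!}Eg^{(k)}(\sqrt\ell\,\eta).$$

The Taylor coefficients of $-\ln\cos$ of positive even order are positive, so $g_d\ge c\ell^{d/2}$. Let $\tilde g$ be the part of the expansion of degree at least $d$. It equals the Taylor remainder of order $d$ minus that remainder's projection onto lower degrees. Hence $\|\tilde g\|_4\le C\ell^{d/2}$ in the Gaussian $L_4$ norm.

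*Many separated tensors.* Let $u_1,\dots,u_n$ be independent and uniform on the unit sphere of $\mathbb R^r$. Put $T_k=\sum u_j^{\otimes k}$ and $\Theta=T_d-ET_d$. Call the configuration *regular* if:

(a) $\|T_2\|_{\rm op}\le Cn/r$ and $\|T_4\|^2\le C(n+n^2/r^2)$;

(b) the function $\xi\mapsto\sum_j\tilde g(\langle u_j,\xi\rangle)$ is within $C\sqrt n\,\ell^{d/2}=C\varepsilon$ of its mean over configurations, in Gaussian $L_4$;

(c) $\|\Theta\|^2\ge n/2$, and $|\langle\Theta,u^{\otimes d}\rangle|\le C$ for all unit vectors $u$.

A configuration is regular with probability at least $\frac12$. Condition (a) follows from (MC) and Markov's inequality. Condition (b) follows from the fourth moment of an independent centered sum. For (c), $\|\Theta\|^2$ has mean $n(1-o(1))$ and variance $O(n^2r^{-d})$.

For the last bound in (c), fix $u$ and put $\chi=\langle u_j,u\rangle^d\le\langle u_j,u\rangle^2$. Since $\sqrt r\langle u_j,u\rangle$ is sub-Gaussian, $Ee^{\pm cr(\chi-E\chi)}\le e^{Cr^{2-d}}$. As $n\le r^{d-1}$, we get

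$$\Pr\big(|\langle\Theta,u^{\otimes d}\rangle|>s\big)\le2e^{Cr-crs}.$$

A net of $C^r$ points on the sphere gives the bound.

For a regular configuration, $u\mapsto\langle\Theta,u^{\otimes d}\rangle$ is thus $C$-Lipschitz on the sphere. By spherical concentration, an independent configuration has $\langle\Theta,\Theta'\rangle>n/4$ with probability at most $e^{-cnr}$. A maximal family of regular configurations with $\|T_d-T_d'\|^2\ge n/2$ therefore has at least $e^{cnr}/2$ members.

Sort this family by the values of $T_2,\dots,T_{d-2}$, to precision $r^{-C}$ for a large $C$. There are $\exp(O(r^{d-2}\ln r))=e^{o(nr)}$ classes. Keep a largest class, and let $T_2^0$ be the second tensor of one of its members.

*Their Fourier transforms.* Put $Q=I/4-g_2T_2^0\succeq I/5$, and rotate coordinates so that $Q$ is diagonal. Define

$$G(\xi)=e^{-\xi^TQ\xi}\prod_j\cos(\sqrt\ell\langle u_j,\xi\rangle).$$

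Replacing $\cos$ by $e^{-g}$ gives the majorant $\bar G=A_0e^{-\|\xi\|^2/4-f}$. Here $A_0=e^{-n(g_0-g_2)}\ge e^{-Cr}$ is common to the class, and

$$f=g_2\,\xi^T(T_2-T_2^0)\xi+\sum_j\sum_{k\ge4}g_k\mathrm{He}_k(\langle u_j,\xi\rangle).$$

Take expectations over standard Gaussian $\xi$. Then $Ef=0$, and $\|\nabla^2f\|_{\rm op}\le Cn\ell/r\le\frac18$. Orthogonality of Hermite degrees, together with $\|T_k\|\le\|T_4\|$ for even $k\ge4$, gives

$$E\|\nabla f\|^2\le C\ell^4\|T_4\|^2+o(1)\le C.$$

By (BG), $Ee^{\pm4f}\le C$. So $\|\bar G\|_{L_2(\mathbb R^r)}$ is comparable to $\rho_0=A_0(2\pi)^{r/4}$.

For two members of the class, the component of degree $d$ gives

$$\|f-f'\|_2\ge\sqrt{d!}\,g_d\|T_d-T'_d\|\ge c\varepsilon.$$

Condition (b) and the sorting give $\|f-f'\|_4\le C\varepsilon$. Now

$$|f-f'|e^{-\max(f,f')}\le|e^{-f}-e^{-f'}|\le|f-f'|e^{-\min(f,f')}.$$

Use the Paley–Zygmund inequality and $Ee^{4f}\le C$ on the left, and the Cauchy–Schwarz inequality on the right. This yields

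$$c\varepsilon\rho_0\le\|\bar G-\bar G'\|_{L_2}\le C\varepsilon\rho_0.$$

The functions $G$ and $\bar G$ differ only on a set of Gaussian measure at most $2ne^{-1/(2\ell)}$. By Cauchy–Schwarz, $\|G-\bar G\|_{L_2}=o(\varepsilon\rho_0)$. The same bounds therefore hold for $G$.

*Realization by nuclei.* Let $R=r^C$, with $C$ large. Round each $R\sqrt\ell\,u_j$ to $2\mathbb Z^r$. Add $2\lceil R^2Q_{ii}\rceil$ copies of each coordinate vector $e_i$. The sum of all these vectors with independent random signs lies in $2\mathbb Z^r$. Consider its characteristic function at $\xi/R$, on the fundamental domain $\|\xi\|_\infty\le\pi R/2$.

For $\|\xi\|\le r$, it differs from $G$ by at most $r^{C'}\bar G/R$, with $C'$ independent of $R$. This follows by comparing factors, since $e^{-g}$ is bounded below. For $\|\xi\|>r$, both functions are bounded by $e^{-\|\xi\|^2/5}$, which contributes $o(\varepsilon\rho_0)$. By Parseval's identity, the distributions of the signed sums have the required norms and distances in $\ell_2$.

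Finally, map $z\in\mathbb Z^r$ to $C_h\sum_iz_iR_1^i$. Here $R_1=r^{O(1)}$ is an integer large enough to make the map injective on the union of the supports. Each signed vector becomes a spin-1/2 nucleus.

Distinct lines are separated by nonzero multiples of $C_h$. Since $q(u)=O(u^{-2})$, for a large constant $C_h$ their Gram matrix lies between $q(0)I/2$ and $2q(0)I$. Convolution with $h$ therefore preserves norms and distances up to constants. The total width is $r^{O(r)}\le W$, by the choice of $r$. A shift by $W/2$ places all these spectra in $\mathcal X_W$. ∎

### A.7. Proof of Theorem 2

Replace each $x_k$ by its library approximation, and call the resulting mixtures $\mathbf y_0$. Spectra and concentrations are nonnegative, so

$$\|\mathbf y_0-\mathbf y\|^2\le\varepsilon^2\sum_m\Big(\sum_kA_{mk}\|x_k\|\Big)^2\le K\varepsilon^2\|\mathbf y\|^2.$$

The vector $\hat{\mathbf y}-\mathbf y_0$ lies in one of at most $e^{KH}$ fixed subspaces, each of dimension at most $KM+1$. Let $\Xi$ be the largest norm of the projection of the noise onto these subspaces. The chi-squared tail bound gives $E\Xi^2\le C\sigma^2K(H+M)$. Least squares gives

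$$\|\hat{\mathbf y}-\mathbf y\|^2\le\|\mathbf y_0-\mathbf y\|^2+2\Xi\,\|\hat{\mathbf y}-\mathbf y_0\|,$$

and (5) follows. With $\varepsilon=L^{-\alpha}$, Theorem 1 then gives the upper bound in assertion 2.

For the lower bounds, let only $A_{11}$ be nonzero, and let $x_1$ range over the family of Lemma 4. Choose a common value of $A_{11}$ so that every signal-to-noise ratio lies in $[\mathcal S,C\mathcal S]$. The pairwise Kullback–Leibler divergences are then at most $C\mathcal S\varepsilon^2$. Fano's inequality [19] gives $\mathcal R(\mathcal S)\ge c\varepsilon^2$ whenever

$$\mathcal S\varepsilon^2\le(\ln L)^{-C}H_*(L,\varepsilon).$$

For $s<7/3$, take $\varepsilon$ to be a small constant. For $s>7/3$, take $\varepsilon=L^{-\alpha}(\ln L)^{-C}$. ∎
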